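\documentclass[runningheads,envcountsame]{llncs}
\usepackage{a4wide,amsmath,amssymb}
\renewcommand{\phi}{\varphi}
\newcommand{\A}{\mathcal A}
\newcommand{\KK}{\mathcal K}
\newcommand{\HH}{\mathcal H}
\newcommand{\Byz}{\mathit{Byz}}
\newcommand{\Trust}{\mathit{Trust}}
\newcommand{\Link}{\mathit{Link}}
\newcommand{\res}{\operatorname{res}}

\begin{document}
\title{A Decidable Logic for Quorum-based Repair in Byzantine Multi-agent Systems of Arbitrary Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Decidable Logic for Quorum-based Repair}
\institute{}
\maketitle

\begin{abstract}
The logic of hope updates of van Ditmarsch, Fruzsa, Kuznets, and Schmid verifies a repair specification for one number $n$ of agents and one fault bound $f$ at a time. We verify specifications for all $n$ and $f$ at once. Our language has two agent variables and no equality. It counts the agents who hold an opinion about a given agent, or the agents about whom a given agent holds it, and it nests counting, knowledge, hope, and public updates with factual change to any depth. For specifications that use only standard byzantine quorums, such as at least $f+1$, $2f+1$, or $n-f$, validity for all $n>3f$ is decidable, as is validity for all $n>\kappa f$ with any rational $\kappa>0$. The optimal resilience $f/n$ of such a specification, if finite, is a computable algebraic number, and every positive algebraic number occurs. A simple isolation rule already needs $n>(2+\sqrt2)f$. The restriction on quorums is sharp: adding ``at least $f$'' or simple majorities makes verification as hard as Hilbert's tenth problem over the rationals, whose undecidability was recently announced.
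\end{abstract}

\section{Introduction and Overview}

\paragraph*{State of the art.}
Byzantine agents \cite{LSP} may deviate arbitrarily from their protocols, and very little can be known in their presence \cite{KPSF}. Their epistemic analysis therefore uses the weaker modalities of belief $B_i$ and hope $H_i$, where $\neg H_i\bot$ says that agent $i$ is correct \cite{DFK}. Van Ditmarsch, Fruzsa, Kuznets, and Schmid \cite{DFKS} added \emph{hope updates}, which change who is correct, and axiomatized them completely. Their aim is the automated verification of specifications of fault detection, isolation, and recovery (FDIR).

Their results treat each number $n$ of agents separately. The formula $\Byz_f$, saying that at most $f$ agents are faulty, and the modality $B_{\ge f+1}$, for belief by at least $f+1$ agents, abbreviate disjunctions over sets of agents. A fault-tolerant mechanism, however, is meant to work for all $n$ and $f$ that satisfy a resilience condition such as $n>3f$. In \cite{DFKS}, statements of this kind are justified by hand.

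For protocols, parameterized verification is well developed. Threshold automata \cite{KVW,BEL,EJ} count the processes in each of finitely many local states and lead to linear arithmetic; see \cite{BLLPS} for a deductive approach. These methods have no epistemic modalities, and a finite local state cannot record \emph{which} agents a process suspects. Term-modal logics \cite{FTV} can express this by quantifying over agents. Their two-variable fragment without counting and equality is decidable \cite{PR}, and there are decidable one-variable modal logics with constant counting bounds \cite{Ham}. Counting relative to the size of the system is much harder. Even without modalities, two-variable logic with equality becomes undecidable when it can compare cardinalities \cite{GOR} or say ``exactly 50\%'' \cite{BOPT}.

\paragraph*{Our contribution.}
We show that the quorums customary in byzantine fault tolerance escape this undecidability. To the best of our knowledge, this gives the first decision procedure for epistemic specifications of byzantine repair that covers all system sizes.

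An example shows what such a procedure must cope with. Say that $y$ \emph{trusts} $x$ if $y$ believes that $x$ is correct. Suppose that at most $f$ agents are faulty and that everybody trusts at least $n-f$ agents. An isolation rule halts every agent not trusted by at least $f+1$ agents. Do $2f+1$ agents remain in service? They do for all $n>3f$ with $f\le2$, but not for $n=10$ and $f=3$. Among systems with $n>3f$, the exact condition is
\[
n>(2+\sqrt2)\,f
\]
(Example~\ref{ex:iso}). Small instances are thus misleading, and linear arithmetic cannot state the answer.

Our language has quantifiers ``more than $an+bf$ agents'' with rational $a$ and $b$. We call a specification \emph{standard} if $b>0$ in each of its quantifiers, apart from plain $\exists$ and $\forall$. This covers at least $f+1$, at least $2f+1$, more than $(n+f)/2$, and, by duality, at least $n-f$ and at least $n-2f$. We prove the following.
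\begin{enumerate}
\item For standard specifications, validity for all $n>\kappa f$, with $\kappa$ rational, is decidable in exponential space. The optimal resilience is a computable algebraic number or infinite. Away from finitely many computable ratios $f/n$, a specification either holds for every system size or fails for every large one (Theorem~\ref{th:main}).
\item Every positive algebraic number is the optimal resilience of a standard specification (Theorem~\ref{th:alg}).
\item Fix finitely many thresholds and a rational open interval of ratios on which they lie strictly between $0$ and $n$. Verification on this interval is decidable if the coefficients $b$ are all positive or all negative. In every other case, Hilbert's tenth problem over $\mathbb Q$ reduces to its complement (Theorem~\ref{th:dich}). This also happens for standard specifications if equality is added or if $n>3f$ is replaced by $n\ge3f$ (Corollary~\ref{cor:sharp}).
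\end{enumerate}
Recent preprints \cite{OAI,BB} prove that Hilbert's tenth problem over $\mathbb Q$ is undecidable. We use them only to pass from the reductions in item 3 to undecidability.

The proof summarizes a countermodel of any size by a bounded number of real proportions. Conversely, real proportions can be turned into models of every size, with counting errors that do not grow with $n$. Such errors matter only when a count lies exactly on a threshold. For standard specifications, a slight increase of $f$ removes all these ties without changing any truth value.

Some ingredients have precedents. Small-support arguments and real closed fields are used for probability logics in \cite{FHM}, and regular bipartite graphs for two-variable counting in \cite{KT}. Our hardness proof adapts the comparison and multiplication constructions of \cite{BOPT}.

\emph{Scope of the language.} Every formula with two free variables expresses an opinion of one agent about the other. A single quantifier cannot count mutual accusations, and there is no common knowledge. Private updates are covered when their set of actions does not grow with $n$ (Proposition~\ref{pr:ext}).

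\paragraph*{Paper organization.}
Section~\ref{sec:logic} defines the logic. Section~\ref{sec:arith} relates its models to real arithmetic. Section~\ref{sec:std} treats standard specifications and Sect.~\ref{sec:hard} the remaining thresholds. We conclude in Sect.~\ref{sec:concl}.

\section{A Logic of Hope, Knowledge, and Quorums}\label{sec:logic}

\subsection{Syntax and Semantics}

\paragraph*{Structures.}
Let $\A=\{1,\dots,n\}$. We use the models $M=(W,\pi,\KK,\HH)$ of \cite{DFK,DFKS} and write $c_i$ for $\neg H_i\bot$. The conditions on these models amount to the following: each $\KK_i$ is an equivalence relation, the set of worlds satisfying $c_i$ is arbitrary, and
\begin{equation}\label{eq:hope}
w\HH_iv\quad\text{iff}\quad w\KK_iv\ \text{ and $c_i$ is true at both $w$ and $v$.}
\end{equation}
The modalities $K_i$ and $H_i$ are the boxes of $\KK_i$ and $\HH_i$, and $B_i\psi:=K_i(c_i\to\psi)$.

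A public hope update with factual change keeps $W$ and $\KK$. It simultaneously gives each $c_i$ the extension of agent $i$'s hope update formula, and gives finitely many atoms the extensions of formulas assigned to them.

\paragraph*{Syntax.}
A \emph{threshold} is a linear form $t=an+bf$ with $a,b\in\mathbb Q$. Its \emph{slope} is $b$. We put $t[\rho]:=a+b\rho$, so that $t=n\cdot t[f/n]$. An atom $p$ has an instance $p_i$ for every agent $i$.

\begin{definition}[Logical language]
\emph{Status formulas} $\phi(x)$ and \emph{opinion formulas} $\beta(y,x)$ are defined by
\begin{align*}
\phi(x)::={}&p_x\mid\neg\phi\mid\phi\wedge\phi\mid K_x\phi\mid H_x\phi\mid[\vartheta,\sigma]\phi\mid
\exists^{>t}y\,\beta(y,x)\mid\exists^{>t}y\,\beta(x,y),\\
\beta(y,x)::={}&\phi(y)\mid\phi(x)\mid\neg\beta\mid\beta\wedge\beta\mid K_y\beta\mid H_y\beta\mid[\vartheta,\sigma]\beta.
\end{align*}
Here $t$ is a threshold, $\vartheta$ is a status formula, and $\sigma$ assigns status formulas to finitely many atoms. In $\beta(y,x)$, the first argument is the \emph{observer} and the second the \emph{subject}. A \emph{specification} is a status formula. It is \emph{standard} if all its thresholds other than the zero form have positive slope.
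\end{definition}

Formulas are identified up to renaming of variables, and a displayed variable need not occur. We omit an empty $\sigma$. We write $\exists$ for $\exists^{>0}$, $\forall$ for its dual, and $\exists^{\ge t}y\,\beta$ for $\neg\exists^{>n-t}y\,\neg\beta$. The constructs of \cite{DFKS} become
\[
\Byz_f=\neg\exists^{>f}y\,H_y\bot,\qquad B_{\ge f+1}\phi(x)=\exists^{>f}y\,B_y\phi(x).
\]
Both use only the threshold $f$, which has positive slope.

\begin{definition}[Semantics and resilience]
Fix integers $n\ge1$ and $f\ge0$. Variables range over $\A$. The quantifier $\exists^{>t}$ says that more than $t$ agents satisfy its body. The modality $[\vartheta,\sigma]$ is the public update with hope update formula $\vartheta(i)$ for agent $i$ and assignments $p_i:=\sigma(p)(i)$.

A specification $\phi$ is \emph{valid at $(n,f)$} if $\phi(i)$ is true for every agent $i$ at every world of every model with $n$ agents. Otherwise it \emph{fails} at $(n,f)$. Its \emph{resilience} is
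\[
\res(\phi):=\inf\{f/n\mid\phi\text{ fails at }(n,f)\}\in[0,\infty].
\]
\end{definition}

For fixed $n$ and $f$, expanding the quantifiers turns $\phi(i)$ into a formula of \cite{DFKS} with the same meaning.

Call a formula \emph{static} if it contains no updates and no hope modalities, with $c$ treated as an additional atom.

\begin{lemma}\label{lem:static}
Every specification $\phi$ can be effectively translated into an equivalent static one with no new thresholds and with $O(|\phi|)$ distinct subformulas.
\end{lemma}
\begin{proof}
Replace $H_x\bot$ by $\neg c_x$. By \eqref{eq:hope}, any other $H_y\beta$ can be replaced by $c_y\to K_y(c_y\to\beta)$, and likewise in status formulas. Now remove the updates from the inside out. If $\vartheta$, $\sigma$, and $\psi$ are static, then $[\vartheta,\sigma]\psi$ is equivalent to the result of simultaneously substituting $\vartheta$ for $c$ and $\sigma(p)$ for $p$ in $\psi$. This respects the grammar. The subformulas of the result are substitution instances of those of $\psi$, or subformulas of $\vartheta$ and the $\sigma(p)$. Hence their numbers at most add up.\qed
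\end{proof}

\subsection{Applications}

Put $\Trust(y,x):=B_y\neg H_x\bot$. We say that $y$ \emph{suspects} $x$ if $\neg\Trust(y,x)$.

\begin{lemma}\label{lem:suspect}
Every irreflexive relation $G$ on $\A$ is the suspicion relation at some world at which all agents are correct. The other atoms at this world can be chosen freely.
\end{lemma}
\begin{proof}
Take worlds $w,w_1,\dots,w_n$, and let $\{w,w_j\}$ be the only nontrivial class of $\KK_j$. Let everybody be correct at $w$, and let exactly the agents $i$ with $(j,i)\in G$ be faulty at $w_j$. Agent $j$ is correct at $w_j$, so at $w$ it suspects exactly these agents.\qed
\end{proof}

\begin{example}[Isolation with irrational resilience]\label{ex:iso}
The rule from the introduction gives the standard specification
\[
\Byz_f\wedge\forall y\,\exists^{\ge n-f}x\,\Trust(y,x)\ \to\
\bigl[\exists^{>f}y\,\Trust(y,x)\bigr]\,\exists^{>2f}x\,\neg H_x\bot.
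\]
Let $n>3f$. If the specification fails, then at least $n-2f$ agents are each suspected by at least $n-f$ agents. Nobody suspects more than $f$ agents, so
\begin{equation}\label{eq:iso}
(n-2f)(n-f)\le nf.
\end{equation}
For $n>3f$, this is equivalent to $n\le(2+\sqrt2)f$.

Conversely, assume \eqref{eq:iso}. Arrange a set $Z$ of $n-2f$ agents in a cycle. Let every agent trust the $2f$ agents outside $Z$ and an arc of $n-3f$ agents in $Z$. A member of $Z$ takes the arc starting at itself, and the other agents take consecutive arcs. The numbers of agents trusting the various members of $Z$ then differ by at most one. Their average is $n(n-3f)/(n-2f)$, which is at most $f$ by \eqref{eq:iso}. Hence all of $Z$ is halted, and Lemma~\ref{lem:suspect} provides a countermodel. The resilience is therefore $1-1/\sqrt2$.
\end{example}

\section{Models and Real Arithmetic}\label{sec:arith}

In this section $\phi$ is any specification, $\chi$ is the static form of $\neg\phi$, and $d$ is the modal depth of $\chi$.

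\subsection{Censuses and Refutations}

Let $\Phi$ consist of those status subformulas of $\chi$ that are atoms, begin with $K_x$, or begin with a quantifier. We call the last kind \emph{counting formulas}. Let $\Psi$ consist of the opinion subformulas $K_y\beta$ of $\chi$, together with the opinion formula $K_y\psi(y)$ for each $K_x\psi(x)\in\Phi$.

A \emph{status} is an element of $S:=\mathcal P(\Phi)$, and an \emph{opinion} is an element of $O:=\mathcal P(\Psi)$. A status $s$ determines the truth value of each status subformula $\psi$ by boolean evaluation. We write $s\vdash\psi$ if this value is true. Similarly, $(s,s',o)\vdash\beta$ means that $\beta$ evaluates to true when the observer has status $s$, the subject has status $s'$, and the true members of $\Psi$ are those in $o$. Put $L:=|S|^2|O|+1$.

A census summarizes one world. Its $l$th entry describes a fraction $\lambda_l$ of the agents. These agents have status $s_l$ and opinion $o_l$ of themselves. For each of them, $\nu_l(s,o)$ is the fraction of all agents that have status $s$ and about whom it holds opinion $o$.

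\begin{definition}[Census]
Consider a list of entries $(\lambda_l,s_l,o_l,\nu_l)$, where the real numbers $\lambda_l>0$ sum to $1$, $s_l\in S$, $o_l\in O$, and $\nu_l$ is a probability distribution on $S\times O$. Put
\[
m(s):=\sum_{l:\,s_l=s}\lambda_l,\qquad \mu_l(o):=\sum_s\nu_l(s,o),\qquad
\nu_l(o\mid s):=\frac{\nu_l(s,o)}{m(s)}\ \text{ if }m(s)>0.
\]
The \emph{share} of a counting formula $\gamma$ at entry $l$ is
\[
a_l(\gamma):=
\begin{cases}
\displaystyle\sum_{s,o:\ (s_l,s,o)\vdash\beta}\nu_l(s,o)&\text{if }\gamma=\exists^{>t}y\,\beta(x,y),\\[3ex]
\displaystyle\sum_{k,o:\ (s_k,s_l,o)\vdash\beta}\lambda_k\,\nu_k(o\mid s_l)&\text{if }\gamma=\exists^{>t}y\,\beta(y,x).
\end{cases}
\]
The list is a \emph{census at ratio $\rho$} if it has at most $L$ entries and, for every $l$:
\begin{description}
\item[(C1)] $\sum_o\nu_l(s,o)=m(s)$ for all $s$;
\item[(C2)] $\nu_l(s_l,o_l)>0$, and each $K_x\psi(x)\in\Phi$ belongs to $s_l$ iff $K_y\psi(y)\in o_l$;
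\item[(C3)] if $\nu_l(s,o)>0$ and $K_y\beta\in o$, then $(s_l,s,o)\vdash\beta$;
\item[(C4)] a counting formula $\gamma\in\Phi$ with threshold $t$ belongs to $s_l$ iff $a_l(\gamma)>t[\rho]$.
\end{description}
The census is \emph{strict} if, in (C4), $a_l(\gamma)\ne t[\rho]$ whenever $t$ is not the zero form.
\end{definition}

If an observer does not know something, there must be a witnessing world in which it holds the same opinions. We summarize these worlds as well.

\begin{definition}[Refutation]\label{def:ref}
A \emph{tree of height $0$} is a census. A \emph{tree of height $h+1$} consists of a root census and, for every entry $l$, every $o$ with $\mu_l(o)>0$, and every $K_y\beta\in\Psi\setminus o$, a tree of height $h$ and a status $s$. The first entry $(\lambda',s',o',\nu')$ at the root of this subtree, with opinion marginal $\mu'$, must satisfy
\[
o'=o_l,\qquad\mu'=\mu_l,\qquad\nu'(s,o)>0,\qquad(s',s,o)\nvdash\beta,\qquad s=s'\ \text{ if }o=o_l.
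\]
A \emph{refutation of $\phi$ at $\rho$} is a tree of height $d$ of censuses at $\rho$ whose root satisfies $s_1\vdash\chi$. It is \emph{strict} if all its censuses are. Let $R_\phi$, respectively $R^\circ_\phi$, be the set of reals $\rho\ge0$ at which $\phi$ has a refutation, respectively a strict one.
\end{definition}

\begin{proposition}\label{pr:def}
The sets $R_\phi$ and $R^\circ_\phi$ are defined by existential formulas over the ordered field of reals, with rational coefficients, that can be constructed in time $2^{O(|\phi|^2)}$.
\end{proposition}
\begin{proof}
A refutation has at most $(L|O||\Psi|+1)^d$ potential censuses. Reserve variables for their weights and distributions. Use variables restricted to $\{0,1\}$ to record which entries and subtrees are present and which statuses and opinions are chosen. After multiplication by the positive denominators $m(s_l)$, all requirements are boolean combinations of polynomial inequalities. By Lemma~\ref{lem:static}, $|\Phi|$, $|\Psi|$, and $d$ are $O(|\phi|)$.\qed
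\end{proof}

\subsection{From Countermodels to Refutations}

\begin{proposition}\label{pr:extract}
If $\phi$ fails at $(n,f)$, then $f/n\in R_\phi$.
\end{proposition}
\begin{proof}
Fix a countermodel. At a world $w$, let $s(i)$ be the set of members of $\Phi$ true of $i$, and let $\omega(j,i)$ be the set of members of $\Psi$ true of $(j,i)$. The \emph{view} of $j$ at $w$ consists of $s(j)$, $\omega(j,j)$, and the distribution of $(s(i),\omega(j,i))$ for uniformly chosen $i\in\A$.

The $n$ views at $w$, each with weight $1/n$, satisfy (C1) and (C2) by definition, and (C3) by reflexivity. Condition (C4) is immediate for formulas that count subjects. If $\gamma=\exists^{>t}y\,\beta(y,x)$, then $n\,a_l(\gamma)$ is the average of $|\{j\mid\beta(j,i)\}|$ over the agents $i$ of status $s_l$. All these counts exceed $t$ if $\gamma\in s_l$, and none does otherwise. So (C4) holds at ratio $f/n$.

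We now shorten the list, keeping any prescribed view as its first entry. Associate with entry $l$ the vector $u_l\in\mathbb R^{S\times S\times O}$ whose coordinate $(s,s',o)$ is $\nu_l(s',o)$ if $s=s_l$, and $0$ otherwise. The sum $\sum_l\lambda_lu_l$ determines the total weight, the function $m$, and, for each status, the shares that count observers. The shares that count subjects depend only on the entry itself. By Carath\'eodory's theorem for cones, $\sum_{l\ne1}\lambda_lu_l$ is a positive combination of at most $|S|^2|O|$ of these vectors. Keeping the corresponding entries, with their new weights, and the first entry gives a census.

We claim that, for every $h$, every view at every world is the first entry at the root of a tree of height $h$. The case $h=0$ has just been proved. For the induction step, use that census as the root. Let entry $l$ be the view of $j$ at $w$, and let $o$ and $K_y\beta$ be as in Definition~\ref{def:ref}. Choose $i$ with $\omega(j,i)=o$, taking $i=j$ if $o=o_l$. There is a world $v$ with $w\KK_jv$ at which $\beta(j,i)$ is false. Since $\KK_j$ is an equivalence relation, $j$ holds the same opinion of every agent at $v$ as at $w$. Apply the induction hypothesis to the view of $j$ at $v$, and let $s$ be the status of $i$ at $v$. These satisfy the requirements.

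The claim, applied to an agent and a world satisfying $\chi$, yields a refutation.\qed
\end{proof}

\subsection{From Strict Refutations to Countermodels}

Let $q$ be a probability distribution on a finite set of colors. A coloring of a finite set $X$ is \emph{even for $q$} if the number of elements of each color $o$ differs from $|X|q(o)$ by less than $1$. In particular, this number equals $|X|q(o)$ whenever the latter is an integer.

\begin{lemma}\label{lem:even}
Every finite set has an even coloring for $q$. Every product $X\times Y$ of finite sets has a coloring that is even for $q$ on each row and each column. If $X=Y$, the whole diagonal can be given any prescribed color of positive probability.
\end{lemma}
\begin{proof}
Divide $[0,1)$ into half-open intervals of lengths $q(o)$, beginning with the prescribed color. Number the elements of $X$ and of $Y$ from $0$. Color $(x,y)$ by the interval containing $y/|Y|-x/|X|$ modulo $1$. Along any row or column these points are equally spaced, which gives the bound. The first statement is the case of a single row.\qed
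\end{proof}

A map $g$ on $\A$ is \emph{$\delta$-close} to a distribution $q$ if $\sum_z\bigl||g^{-1}(z)|-nq(z)\bigr|\le\delta$. Changing one value of $g$ increases this sum by at most $2$.

\begin{definition}[Table]
A \emph{$\delta$-table} for a census assigns an entry $\ell(i)$ to every agent and an opinion $\omega(j,i)$ to every pair of agents. Writing $s(i):=s_{\ell(i)}$, we require:
\begin{description}
\item[(T1)] $\omega(j,j)=o_{\ell(j)}$ and $\nu_{\ell(j)}(s(i),\omega(j,i))>0$ for all $i,j$;
\item[(T2)] for each $j$, the map $i\mapsto(s(i),\omega(j,i))$ is $\delta$-close to $\nu_{\ell(j)}$;
\item[(T3)] for each $i$, the map $j\mapsto(\ell(j),\omega(j,i))$ is $\delta$-close to $(k,o)\mapsto\lambda_k\nu_k(o\mid s(i))$.
\end{description}
\end{definition}

The next lemma builds a table around the prescribed opinions of one agent. Its additional error $C:=3L|O|+8$ does not depend on $n$.

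\begin{lemma}\label{lem:table}
Fix a census and agents $j,i$. Let $r\colon\A\to O$ be $\delta$-close to $\mu_1$, take values in the support of $\mu_1$, and satisfy $r(j)=o_1$. Let $s^*$ be a status with $\nu_1(s^*,r(i))>0$, where $s^*=s_1$ if $i=j$. Then there is a $(\delta+C)$-table with $\ell(j)=1$, $\omega(j,\cdot)=r$, and $s(i)=s^*$.
\end{lemma}
\begin{proof}
\emph{Statuses.} Color each nonempty set $r^{-1}(o)$ with statuses, evenly for $s\mapsto\nu_1(s,o)/\mu_1(o)$. Then reset $s(j):=s_1$ and $s(i):=s^*$. The map $k\mapsto(s(k),r(k))$ takes values in the support of $\nu_1$ and is $\delta_1$-close to $\nu_1$, where $\delta_1:=\delta+|S||O|+4$. By (C1), the status map is $\delta_1$-close to $m$ and takes values in its support.

\emph{Entries.} Color the agents of each status $s$ with the entries $l$ having $s_l=s$, evenly for $l\mapsto\lambda_l/m(s)$. Then reset $\ell(j):=1$. The map $\ell$ is $\delta_2$-close to $\lambda$, where $\delta_2:=\delta_1+L+2$. Put $A_l:=\ell^{-1}(l)$.

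\emph{Opinions.} Color each block $A_k\times A_l$ by Lemma~\ref{lem:even} for $\nu_k(\cdot\mid s_l)$. Give the diagonal of $A_l\times A_l$ the color $o_l$, as (C2) permits. Then (T1) holds.

An observer in $A_k$ holds opinion $o$ of $|A_l|\nu_k(o\mid s_l)$ members of $A_l$, with an error below $1$. Summed over $l$ and $o$, these errors contribute at most $L|O|$. Replacing every $|A_l|$ by $n\lambda_l$ contributes at most $\delta_2$. Since $\sum_{l:\,s_l=s}\lambda_l\nu_k(o\mid s)=\nu_k(s,o)$, condition (T2) holds with error $\delta_2+L|O|$. Likewise, a subject in $A_l$ receives opinion $o$ from $|A_k|\nu_k(o\mid s_l)$ members of $A_k$, with an error below $1$. Summing over $k$ and $o$ gives (T3) with the same bound.

Finally, overwrite row $j$ by $r$. This row satisfies (T1) and (T2) by the first step, and the error in each column grows by at most $2$. The total is $\delta_2+L|O|+2\le\delta+C$.\qed
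\end{proof}

\begin{proposition}\label{pr:realize}
If $\rho\in R^\circ_\phi$, then there are $\varepsilon>0$ and $n_0$ such that $\phi$ fails at every $(n,f)$ with $n\ge n_0$ and $|f/n-\rho|<\varepsilon$.
\end{proposition}
\begin{proof}
Fix a strict refutation at $\rho$. For any $n$, we construct a finite tree of worlds. A world at level $h$ carries a subtree of the refutation of height $d-h$ and an $(h+2)C$-table for the root census of that subtree.

For the root world, color $\A$ evenly for $\mu_1$ and reset the color of agent $1$ to $o_1$. The resulting map is $C$-close to $\mu_1$. Apply Lemma~\ref{lem:table} with $i=j=1$.

Let $w$ have level $h<d$, and let $j$ be an agent such that $w$ is not itself a $j$-child. For every $i$ and every $K_y\beta\in\Psi\setminus\omega(j,i)$, create a \emph{$j$-child} of $w$ as follows. By (T1), the opinion $o:=\omega(j,i)$ has $\mu_{\ell(j)}(o)>0$, so Definition~\ref{def:ref} supplies a subtree and a status $s^*$. By (T1), (T2), and that definition, Lemma~\ref{lem:table} applies to the root of the subtree, $r=\omega(j,\cdot)$, and $s^*$. In the resulting table, $j$ has the same row as at $w$, and $(s(j),s(i),\omega(j,i))\nvdash\beta$.

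The classes of $\KK_j$ consist of a world that is not a $j$-child together with all its $j$-children. Thus row $j$ is constant on each class. Interpret the atoms, including $c$, by the statuses in the tables, and define $\HH$ by \eqref{eq:hope}.

\emph{Counting.} Consider a counting formula $\gamma$ with threshold $t$ and an agent $i$ at some world. Let $N$ be the number of agents that satisfy the body of $\gamma$ according to the table, and let $a:=a_{\ell(i)}(\gamma)$. By (T2) or (T3),
\[
|N-na|\le(d+2)C.
\]
Moreover, $a=0$ implies $N=0$ by (T1). We claim that, if $n$ is large and $f/n$ is close to $\rho$, then
\begin{equation}\label{eq:count}
N>t\quad\text{iff}\quad a>t[\rho]\quad\text{iff}\quad\gamma\in s(i).
\end{equation}
For the zero form, the first equivalence follows from the two observations just made. For any other threshold, it follows from the error bound and $a\ne t[\rho]$. The second equivalence is (C4). The refutation contains only finitely many shares, so one choice of $n_0$ and $\varepsilon$ works for all worlds, agents, and counting formulas.

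\emph{Truth.} For such $(n,f)$, we show by induction on formulas that, at level $h$, each subformula of modal depth at most $d-h$ has the truth value given by the table. Atoms and boolean connectives are immediate. Counting formulas follow from the induction hypothesis and \eqref{eq:count}.

Consider $K_y\beta$ for the pair $(j,i)$ at $w$. Then $h<d$, and all worlds in the $\KK_j$-class of $w$ have level at most $h+1$. The induction hypothesis therefore applies to $\beta$ throughout the class. If $K_y\beta\in\omega(j,i)$, then (T1) and (C3) make $\beta(j,i)$ true throughout the class. Otherwise the class contains a child created to falsify it. A status formula $K_x\psi(x)$ is handled by applying this argument to $K_y\psi(y)$ and the pair $(i,i)$, using (T1) and (C2).

At the root, $s(1)\vdash\chi$. Hence $\phi(1)$ is false there.\qed
\end{proof}

\section{Standard Specifications}\label{sec:std}

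\subsection{Decidability and Resilience}

It remains to pass from refutations to strict refutations. This is the only place where the slopes matter.

\begin{lemma}\label{lem:shift}
If $\phi$ is standard and $\rho\in R_\phi$, then $(\rho,\rho+\varepsilon)\subseteq R^\circ_\phi$ for some $\varepsilon>0$.
\end{lemma}
\begin{proof}
Keep all data of a refutation at $\rho$, and replace $\rho$ by a slightly larger $\rho'$. Only (C4) mentions the ratio, and the shares do not change. The finitely many inequalities $a>t[\rho]$ persist. If $a\le t[\rho]$ and $t$ has positive slope, then $a<t[\rho']$. Conditions with the zero threshold are unaffected.\qed
\end{proof}

We use two classical results on the ordered field of reals. By Tarski's theorem \cite{Tar}, a subset of $\mathbb R$ defined by a first-order formula with rational coefficients is a finite union of points and intervals, whose finite endpoints are algebraic, and this union can be computed. By Canny's theorem \cite{Can}, the truth of existential sentences is decidable in polynomial space.

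\begin{theorem}[Verification for all system sizes]\label{th:main}
The following hold, uniformly, for standard specifications $\phi$.
\begin{enumerate}
\item Given a rational $\kappa>0$, it is decidable in exponential space whether $\phi$ is valid at all $(n,f)$ with $n>\kappa f$. The same holds for the condition that $f/n$ lies in a given open interval with rational endpoints.
\item The resilience $\res(\phi)$ is algebraic or infinite, and it can be computed.
\item One can compute algebraic numbers $0=\rho_0<\dots<\rho_k$ such that, with $\rho_{k+1}:=\infty$, each interval $J=(\rho_i,\rho_{i+1})$ is of one of two kinds, and one can compute which:
\begin{enumerate}
\item $\phi$ is valid whenever $f/n\in J$;
\item for every compact $J'\subseteq J$, $\phi$ fails at all but finitely many $(n,f)$ with $f/n\in J'$.
\end{enumerate}
\end{enumerate}
\end{theorem}
\begin{proof}
Let $F$ be the set of ratios $f/n$ such that $\phi$ fails at $(n,f)$. Proposition~\ref{pr:extract} gives $F\subseteq R_\phi$. By Lemma~\ref{lem:shift} and Proposition~\ref{pr:realize}, every point of $R_\phi$ is a limit of points of $F$. So, for every relatively open $I\subseteq[0,\infty)$,
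\[
\phi\text{ is valid whenever }f/n\in I\qquad\text{iff}\qquad I\cap R_\phi=\varnothing.
\]
The condition $n>\kappa f$ corresponds to $I=[0,1/\kappa)$. Item 1 now follows from Proposition~\ref{pr:def} and Canny's theorem. Also $\res(\phi)=\inf R_\phi$, which gives item 2 by Tarski's theorem.

For item 3, take $0$ and the boundary points of $R_\phi$ and $R^\circ_\phi$. Each interval $J$ is contained in or disjoint from each of these two sets. If $J\cap R_\phi=\varnothing$, then (a) holds. Otherwise $J$ meets $R^\circ_\phi$ by Lemma~\ref{lem:shift}, so $J\subseteq R^\circ_\phi$. Finitely many of the neighborhoods from Proposition~\ref{pr:realize} cover $J'$, which gives (b).\qed
\end{proof}

Item 2 cannot be improved to any smaller set of numbers. From here on we identify an atom with the set of agents that satisfy it at the current world.

\begin{theorem}[Possible resiliences]\label{th:alg}
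Every real algebraic number $\alpha>0$ is the resilience of a standard specification.
\end{theorem}
\begin{proof}
For disjoint sets $X,Y$ and thresholds $t,t'$, let $\Link(X,t;Y,t')$ say that $X$ is nonempty, every member of $X$ suspects more than $t$ members of $Y$, and every member of $Y$ is suspected by at most $t'$ members of $X$. By double counting, this implies $t|X|<t'|Y|$.

Write $z(\rho):=\rho/(1+\rho)$. Choose an integer polynomial $P$ with $P(0)=0$ that changes sign from negative to positive at $z(\alpha)$. For example, take a suitable multiple of $z$ times the minimal polynomial of $z(\alpha)$. Choose a rational $r\in(0,\alpha)$ such that $P(z(\rho))<0$ for $r\le\rho<\alpha$. Repeating monomials as needed, write
\[
P(z)=\sum_{g\in G^+}z^{e_g}-\sum_{g\in G^-}z^{e_g}
\]
with disjoint nonempty index sets and all $e_g\ge1$. Put $t_1:=f/N$ and $t_2:=(n+f)/N$, with a constant $N$ fixed below. Then $t_1/t_2=z(f/n)$.

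Let $\xi$ say that $f\ge rn$, which is $\neg\exists^{>(1-r)n+f}y\,\top$, and that the sets $Z$ and $Z_{g,k}$, for $1\le k\le e_g$, are pairwise disjoint. With $Z_{g,0}:=Z$ and $Z^\pm:=\bigcup_{g\in G^\pm}Z_{g,e_g}$, let $\xi$ further require
\begin{align*}
&\Link(Z_{g,k},t_2;\ Z_{g,k-1},t_1)&&\text{for }g\in G^+,\ 1\le k\le e_g,\\
&\Link(Z_{g,k-1},t_1;\ Z_{g,k},t_2)&&\text{for }g\in G^-,\ 1\le k\le e_g,\\
&\Link(Z^-,t_1;\ Z^+,t_1).
\end{align*}
The specification $\neg\xi$ is standard. If $\xi$ is true and $z=z(f/n)$, then
\[
\sum_{g\in G^-}z^{e_g}|Z|<|Z^-|<|Z^+|<\sum_{g\in G^+}z^{e_g}|Z|.
\]
Thus $P(z)>0$ and $f/n\ge r$, whence $f/n>\alpha$.

Conversely, let $\rho\in(\alpha,\alpha+1)$ be rational with $P(z)>0$, where $z=z(\rho)$. There are such $\rho$ arbitrarily close to $\alpha$. Put $e:=\sum_ge_g$ and $u:=1/(2e+2)$. Give $Z$ the fraction $u$ of the agents, and give $Z_{g,k}$ the fraction $uz^k(1\mp\eta)^k$ for $g\in G^\pm$. For small $\eta>0$, these fractions sum to less than $1$, all exceed $u\,z(\alpha)^e/2$, and satisfy the inequality $t|X|<t'|Y|$ of every link at ratio $\rho$.

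Fix $N$, independently of $\rho$, with $(2+\alpha)/N<u\,z(\alpha)^e/2$. Then also $t<|Y|$ in every link, so there is a density $q$ strictly between $t/|Y|$ and $\min\{1,t'/|X|\}$. For large $n$ with $f=\rho n$ an integer, round the sizes and use Lemma~\ref{lem:even} to choose suspicions of density $q$ on $X\times Y$. The strict inequalities absorb the rounding errors. Different links use disjoint sets of pairs, so Lemma~\ref{lem:suspect} gives a model of $\xi$. Hence $\res(\neg\xi)=\alpha$.\qed
\end{proof}

\subsection{Applications}

One often assumes $\Byz_f$ in all worlds, or gives agents fixed roles such as FDIR unit and replica. Call an atom $r$ a \emph{role} in a model if each $r_i$ has the same truth value at all worlds.

\begin{proposition}[Background assumptions and private updates]\label{pr:ext}
Apart from its complexity bound, Theorem~\ref{th:main} remains true with the following extensions.
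\begin{enumerate}
\item The initial model must satisfy, at all worlds, a given closed standard static formula $\eta$ without modalities, such as $\Byz_f$. Finitely many given atoms must be roles.
\item In addition, the roles partition the agents, and specifications may contain private updates $[U,e]$ in the sense of \cite{DFKS}. Here $U$ has a fixed finite set of actions, one equivalence relation $\sim_r$ for the agents of each role $r$, and standard formulas $\vartheta_e,\sigma_e$ for each action $e$ that leave the roles unchanged.
\end{enumerate}
\end{proposition}
\begin{proof}
By the reduction axioms of \cite{DFKS}, $[U,e]$ commutes with boolean connectives and hence with quantifiers. It replaces $c$ by $\vartheta_e$ and $p$ by $\sigma_e(p)$, and it satisfies
\[
[U,e]K_y\beta\ \leftrightarrow\ \bigwedge_r\Bigl(r_y\to\bigwedge_{e'\sim_re}K_y[U,e']\beta\Bigr),
\]
and likewise for status formulas. So we may assume that $\phi$ is static and standard, of modal depth $d$.

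Put $\Box\psi:=\forall y\,K_y\psi$ and $\eta':=\eta\wedge\bigwedge_r\forall x\forall y\,(K_yr_x\vee K_y\neg r_x)$. Then $\phi$ fails at $(n,f)$ in a model of the required kind iff the standard specification $\bigl(\bigwedge_{h=0}^d\Box^h\eta'\bigr)\to\phi$ fails at $(n,f)$. The forward direction is immediate. For the converse, restrict a countermodel to the worlds at distance at most $d$ from the point of failure. This preserves the failure of $\phi$. All remaining worlds satisfy $\eta$, and each $r_i$ is constant because the restricted model is connected.\qed
\end{proof}

\begin{example}[Several kinds of faults]
Suppose thresholds have the form $an+\sum_kb_kf_k$, with $\sum_kb_k>0$ unless they are zero. Section~\ref{sec:arith} applies unchanged to a vector $\rho$ of ratios. Lemma~\ref{lem:shift} applies when all coordinates are increased by the same amount. Hence validity under strict conditions such as $n>3f_1+2f_2+f_3$ is decidable as well.
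\end{example}

\begin{example}[A sound test for arbitrary thresholds]\label{ex:sound}
By Proposition~\ref{pr:extract}, absence of refutations proves validity even for nonstandard specifications. Consider the following version of a validity from \cite{DFKS}, in which all diagnosed agents are repaired together:
\[
\Byz_f\wedge B_{\ge f+1}H_x\bot\ \to\ [\neg H_x\bot\vee B_{\ge f+1}H_x\bot]\,\Byz_{f-1}.
\]
It is not standard, because $\Byz_{f-1}$ is $\exists^{>n-f}y\,c_y$. Suppose that $s_1$ satisfies the premise in some census. The faulty entries have total weight at most $\rho$. So some correct entry gives positive probability to subjects of status $s_1$ that it believes to be faulty. By (C3), $s_1$ is faulty. The statuses satisfying the update formula therefore have weight at least $1-\rho+m(s_1)>1-\rho$, and $s_1$ satisfies the conclusion. Thus there is no refutation, and the test certifies this specification.
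\end{example}

\section{Other Thresholds}\label{sec:hard}

Lemma~\ref{lem:shift} can fail when a specification forces a set to have size exactly $t$. We show that this ability suffices to encode equations over $\mathbb Q$.

\begin{definition}
Let $\mathcal N$ be a set of pairs $(n,f)$. A closed formula $\mathit{ex}(X)$ without modalities, possibly with auxiliary atoms, \emph{fixes the size $t$ on $\mathcal N$} if:
\begin{enumerate}
\item at every pair in $\mathcal N$, it implies $|X|=t$;
\item there are pairs in $\mathcal N$, with $t$ an integer and $\min\{t,n-t\}$ arbitrarily large, at which every set $X$ of size $t$ satisfies it for some choice of the auxiliary atoms.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:hard}
Suppose $\mathit{ex}$ fixes the size $t$ on $\mathcal N$. From an integer polynomial $P$ one can compute a specification that fails at some pair in $\mathcal N$ iff $P$ has a rational zero. It has no updates and uses only the thresholds $0$, $t$, and those of $\mathit{ex}$.
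\end{lemma}
\begin{proof}
Substitute $(a_k-b_k)/e$ for the $k$th variable of $P$ and multiply by $e^{1+\deg P}$. The result is homogeneous of positive degree, and it has a zero in positive rationals iff $P$ has a rational zero. Write this equation as an equality between two nonempty sums of monomials with coefficient $1$, adding $e^{1+\deg P}$ to both sides if necessary. Naming all partial products and sums gives constraints
\[
z_i=z_j,\qquad z_i+z_j=z_k,\qquad z_iz_j=z_k
\]
on positive rationals $z_1,\dots,z_m$. By introducing copies, we ensure that the variables in each constraint are distinct and that no variable is the second factor of two products. By homogeneity, a solvable system has a solution in $(0,1]$.

Let $\xi$ say that $Z_0,\dots,Z_m$ are nonempty and pairwise disjoint, and that:
\begin{itemize}
\item $|Z_i|=|Z_j|$ for each constraint $z_i=z_j$;
\item $|Z_i\cup Z_j|=|Z_k|$ for each constraint $z_i+z_j=z_k$;
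\item for each constraint $z_iz_j=z_k$, every member of $Z_j$ suspects exactly $|Z_i|$ members of $Z_0$, and every member of $Z_0$ is suspected by exactly $|Z_k|$ members of $Z_j$.
\end{itemize}
Each requirement equates the sizes of sets $A\subseteq A^*$ and $B\subseteq B^*$, where $A^*$ and $B^*$ are disjoint unions of sets $Z_i$. We express it by the exchange trick of \cite{BOPT}. Using fresh atoms, require $\mathit{ex}(X)$, $A^*\subseteq X$, and $B^*\cap X=\varnothing$. Then $|B|\le|A|$ holds iff $(X\setminus A)\cup B$ has at most $t$ elements. The reverse inequality is expressed with a second such set. At most one of $A,B$ involves suspicion, so these formulas belong to our language.

If $\xi$ is true at a pair in $\mathcal N$, double counting gives $|Z_j||Z_i|=|Z_0||Z_k|$ for each product. Hence $z_i:=|Z_i|/|Z_0|$ is a solution.

Conversely, take a solution in $(0,1]$ with common denominator $u$. Choose a pair as in the definition with $\min\{t,n-t\}\ge(m+1)u$, and choose disjoint sets with $|Z_0|=u$ and $|Z_i|=z_iu$. All the required sets $X$ then exist. For each product, use Lemma~\ref{lem:even} to choose suspicions of density $z_i$ on $Z_j\times Z_0$. The row and column counts are exact, because $z_iu=|Z_i|$ and $z_i|Z_j|=|Z_k|$ are integers. Lemma~\ref{lem:suspect} gives a model of $\xi$. So $\neg\xi$ is the desired specification.\qed
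\end{proof}

\begin{theorem}[Classification of thresholds]\label{th:dich}
Let $T$ be a finite set of thresholds and $I\subseteq(0,\infty)$ a nonempty open interval with rational endpoints such that $0<t[\rho]<1$ for all $t\in T$ and $\rho\in I$. Consider the problem whether a specification with thresholds in $T\cup\{0\}$ is valid whenever $f/n\in I$.
\begin{enumerate}
\item If the slopes in $T$ are all positive or all negative, the problem is decidable in exponential space.
\item Otherwise, the existence of rational zeros of integer polynomials reduces to its complement.
\end{enumerate}
\end{theorem}
\begin{proof}
Positive slopes are covered by Theorem~\ref{th:main}. For negative slopes, decrease $\rho$ in the proof of Lemma~\ref{lem:shift}. The rest of the argument is unchanged.

Otherwise, $T$ contains a threshold of slope zero or two thresholds whose slopes have opposite signs. In either case there are $t,t'\in T$ and integers $p,r\ge1$ and $q\ge0$ with
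\[
pt+qt'=rn
\]
as linear forms. Let $\mathit{ex}(X)$ say that $X_1=X,X_2,\dots,X_p$ have at most $t$ elements each, that $Y_1,\dots,Y_q$ have at most $t'$ elements each, and that every agent lies in at least $r$ of these $p+q$ sets. The sum of their sizes is then both at least and at most $rn$. Thus all bounds are attained, and $|X|=t$.

Conversely, fix a rational ratio in $I$ and take $n$ large with $f$, $t$, and $t'$ integers. Given $X$ of size $t$, arrange the agents in a cycle beginning with $X$. Take $p$ consecutive arcs of length $t$, followed by $q$ of length $t'$. They cover each agent exactly $r$ times. So $\mathit{ex}$ fixes the size $t$, and Lemma~\ref{lem:hard} applies.\qed
\end{proof}

The second case includes $T=\{n/2\}$, which is simple majority. It also includes $T=\{f,n-f\}$, the thresholds of $\Byz_f$ and $\Byz_{f-1}$ in Example~\ref{ex:sound}. The quantifier ``at least $f$'' has threshold $n-f$, too.

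\begin{corollary}\label{cor:sharp}
The existence of rational zeros of integer polynomials reduces to the complement of each of the following problems, for specifications with thresholds $0$ and $f$ only:
\begin{enumerate}
\item validity for all $n\ge3f$;
\item validity for all $n>3f$, if $y=x$ is admitted as an opinion formula.
\end{enumerate}
\end{corollary}
\begin{proof}
For item 1, let $\mathit{ex}(X)$ say that $X$ and two further sets, each with at most $f$ elements, cover all agents. Under $n\ge3f$ this forces $|X|=f$, and at $n=3f$ every set of size $f$ can be so extended. For item 2, use $\neg\exists^{>f}y\,X_y\wedge\exists x\,\exists^{>f}y\,(X_y\vee y=x)$. In both cases, apply Lemma~\ref{lem:hard}.\qed
\end{proof}

According to the preprint \cite{OAI}, no algorithm decides whether an integer polynomial, in an unrestricted number of variables, has a rational zero. This also follows from the Diophantine definition of $\mathbb Z$ in $\mathbb Q$ in the preprint \cite{BB}. Given either result, the problems in Theorem~\ref{th:dich}(2) and Corollary~\ref{cor:sharp} are undecidable.

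\section{Conclusions and Further Research}\label{sec:concl}

Repair specifications in our two-variable language with standard quorums can be verified for all $n>\kappa f$ at once, and their optimal resilience can be computed. The positive finite resiliences are exactly the positive algebraic numbers. Adding thresholds of zero or opposite slope, equality, or the boundary case $n=3f$ leads to Hilbert's tenth problem over $\mathbb Q$. We leave open the exact complexity of the decidable case. We also do not know whether decidability extends to counting mutual opinions, to common knowledge or common hope, or to private updates in which each of the $n$ agents chooses its own action.

\end{document}
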